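\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\lev}{\mathit{lev}}

\begin{document}

\title{The exact clock tolerance of a time-triggered hardware interface}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much clock deviation a FlexRay-like serial interface can tolerate. In our model, clock periods vary from cycle to cycle within a fixed bound, sampling is unreliable for at most one period at each bit boundary, and glitches of bounded density invert samples. We consider frames of at least two bytes, with at least three bits per byte and enough samples per bit for a majority vote. We give two necessary and sufficient conditions in closed form. The first characterizes correctness of the receiver verified by Schmaltz. The second characterizes the existence of \emph{any} correct receiver, and a small new receiver attains it. With the FlexRay parameters and the register timing of Gerke et al., the optimal tolerance is $4.07\%$ without glitches and $1.12\%$ with one glitch in every four samples. The values obtained earlier by model checking the standard receiver are $1.74\%$ and $0.46\%$. The proofs are not machine-checked. The lower bounds use clocks whose period changes during a frame.
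\end{abstract}

\section{Introduction}

Two units on a FlexRay bus~\cite{FlexRay} share no clock. The sender holds every bit for eight of its cycles and places a falling edge before every byte. The receiver filters its samples by a majority vote, restarts a counter on that edge, and then reads one bit every eight of its own cycles. Reception fails if the clocks move too far apart between two restarts.

Schmaltz~\cite{Schmaltz} verified a gate-level receiver of this kind. His main theorem says that every byte is received correctly in 79 to 82 cycles, despite drift and metastability. Let $\delta$ bound the relative deviation of each clock period from a reference period. The proof applies a drift estimate across 80 cycles, which requires $\delta\le 1/161\approx0.62\%$, and it allows no glitches on the bus. Gerke, Ehlers, Finkbeiner and Peter~\cite{GEFP10,GEFP12,Gerke} later model checked the receiver of the standard with concrete register timing. They obtained $1.74\%$ without glitches and $0.46\%$ with one glitch in every four samples. These are the best verified tolerances that we know. They concern fixed parameters and one way of receiving, and do not say what the frame format itself permits.

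We answer this question exactly. Suppose that a bit lasts $N$ cycles and a byte has $B$ bits. Let $w$ be the length of the interval in which sampling is unreliable, and suppose that glitches can move an edge by $g$ samples. Under the assumptions of Section~\ref{sec:overview}, Theorem~\ref{thm:main} shows that frames of two or more bytes can be received correctly if and only if
\[
\left\lceil\frac{2\delta Nq+w}{1-\delta}\right\rceil+
\left\lceil\frac{2\delta N(q+1)+w}{1+\delta}\right\rceil+4g<N,
\qquad q=\lceil B/2\rceil .
\]
So the drift that matters is the drift over about \emph{half} a byte. Table~\ref{tab:values} shows the resulting values for FlexRay.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
Glitches & Standard receiver~\cite{GEFP10,GEFP12,Gerke} & New receiver $\E_3$ & Optimal over all receivers\\
\hline
none & $1.74\%$ & $4.07\%$ & yes\\
at most 1 in any 4 samples & $0.46\%$ & $1.12\%$ & yes\\
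at most 1 & $1.09\%$ & $2.62\%$ & not claimed\\
at most 2 & $0.46\%$ & $1.12\%$ & not claimed
\end{tabular}
\caption{Tolerated deviation $\delta$, rounded down, for $N=B=8$, a five-sample vote and $w=0.2676$. In the last two rows, $\E_3$ tolerates the stated number of glitches in every 88 samples.}
\label{tab:values}
\end{table}

Our contribution consists of (1) the exact correctness region of Schmaltz's receiver, for every strobe point and with glitches, which extends his theorem to the largest range of $\delta$ possible in our model; (2) a new receiver for the same frames, which more than doubles each tolerance in Table~\ref{tab:values}; and (3) a matching impossibility result for all receivers that sample the bus once per cycle of their own clock.

Section~\ref{sec:overview} lists the assumptions and outlines the argument. Section~\ref{sec:hardware} describes the frames and the two receivers, and Section~\ref{sec:model} the model of the bus. Section~\ref{sec:proof} states and proves the main theorem. Section~\ref{sec:values} derives the FlexRay values. Related work and conclusions follow in Sections~\ref{sec:related} and~\ref{sec:conclusion}.

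\section{Overview of the model and the proof}
\label{sec:overview}

\begin{table}[ht]
\centering
\begin{tabular}{c|l}
$N$ & sender cycles per bit\\
$B$, $l$ & bits per byte, bytes per message\\
$L$, $q$ & block length $B+2$, and $\lceil B/2\rceil$\\
$\delta$ & every clock period lies in $[1-\delta,1+\delta]$\\
$w$ & length of the aperture, in reference periods\\
$m$ & the vote is taken over $2m+1$ samples\\
$g$ & glitch parameter\\
$h$ & distance from a synchronization to the first strobe\\
$f_j$, $p_j$ & bit $j$ of the frame, and the receiver cycle at which it arrives\\
$x_t$, $v_t$ & sample and voted bit at receiver cycle $t$
\end{tabular}
\caption{Notations}
\label{tab:notations}
\end{table}

Table~\ref{tab:notations} collects the notation. For $k\ge1$ we put
\begin{equation}\label{eq:d}
d^{+}(k)=\left\lceil\frac{2\delta Nk+w}{1-\delta}\right\rceil,\qquad
d^{-}(k)=\left\lceil\frac{2\delta Nk+w}{1+\delta}\right\rceil,\qquad
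D^{\pm}(k)=d^{\pm}(k)+2g .
\end{equation}
These functions are nondecreasing and subadditive in $k$. We will see that $D^+(k)$ and $D^-(k)$ are the largest numbers of cycles by which $k$ bits can appear too long and too short.

Throughout the paper, $N,B,l,m,g$ are integers, and we assume
\begin{equation}\label{eq:standing}
B\ge3,\quad l\ge1,\quad m\ge1,\quad 0\le g\le m,\quad 0\le\delta<1,\quad 0\le w\le1-\delta,\quad N-d^-(1)\ge m+g+1 .
\end{equation}
The last inequality says that every bit receives at least $m+g+1$ samples. For $N=8$, $m=2$ and $g\le1$ it holds whenever $\delta\le3/11$. Note that
\begin{equation}\label{eq:q}
2\le q\le B\le2q,\qquad 2q+1\le L\le 2q+2 .
\end{equation}

A frame is made of blocks of $L$ bits, each containing one byte. The usual receiver synchronizes once per block, so it must absorb $D^\pm(L)$. A receiver that synchronizes on every edge only has to measure runs of equal bits, but a run can fill almost a whole block. The key observation is that \emph{long runs need not be measured exactly}. A block contains at most one run of more than $q+1$ bits, and such a run covers the middle of the block. If it is counted one bit short, the known block length reveals the loss and the middle bit repairs it. Thus it is enough to distinguish $q$ bits from $q+1$. It is also necessary: otherwise the blocks $0^q1^{L-q}$ and $0^{q+1}1^{L-q-1}$ can produce the same samples.

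\section{Synchronization mechanisms}
\label{sec:hardware}

\subsection{Frame format}

We use the frames of~\cite{Beyer,Schmaltz}. The message $M_0,\dots,M_{l-1}$ is sent as
\[
f=0\,1\;\,10\,M_0\;\,10\,M_1\cdots10\,M_{l-1}\;\,01 .
\]
The receiver knows $l$. We number the bits $f_0,f_1,\dots$ and put $f_j=1$ outside the frame, where the bus is idle.

An index $j$ is a \emph{transition} if $f_j\ne f_{j-1}$. The bits from one transition up to, but excluding, the next form a \emph{run}. Let $j_i=3+Li$ for $0\le i\le l$. \emph{Block} $i$ consists of the bits $j_i,\dots,j_{i+1}-1$. It equals $0M_i1$ for $i<l-1$ and $0M_i0$ for $i=l-1$. The first three transitions are $0$, $1$ and $j_0$. Every $j_i$ is a transition, falling for $i<l$ and rising for $i=l$. Hence every block is a union of runs.

Both receivers read the voted bit
\[
v_t=\operatorname{majority}(x_{t-m},\dots,x_{t+m}).
\]
In hardware, $v_t$ becomes available after a fixed pipeline delay, which is four cycles in~\cite{Schmaltz}. We leave this delay out of the cycle numbers. We say that $v$ \emph{changes} at $t$ if $v_t\ne v_{t-1}$. In both receivers, $1\le h\le N-1$.

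\subsection{The receiver $\R_h$: one synchronization per byte}

This receiver has a counter modulo $N$ and a state, which is initially \emph{idle}. In state $j$ it is waiting to read $f_j$.
\begin{itemize}
\item It \emph{synchronizes} at cycle $t$ if $v$ changes at $t$ and the state is one of $\mathit{idle},j_0,\dots,j_{l-1}$. The counter is then $0$ in the next cycle. State \emph{idle} becomes state $0$, and any other state is kept.
\item It \emph{strobes} at cycle $t$ if it is not idle, the counter equals $h-1$, and it does not synchronize. In state $j$ it then stores $v_t$ as bit $j$ and moves to state $j+1$.
\end{itemize}
It stops after the last data bit. After a synchronization at $\sigma$, it strobes at $\sigma+h,\sigma+h+N,\dots$ until it synchronizes again.

For $N=B=8$ and $m=2$, the receiver $\R_3$ is the one given by Equations (1)--(3) of~\cite{Schmaltz}. The strobe point of the FlexRay standard corresponds to $h=4$, and that of~\cite{Beyer} to $h=5$.

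\subsection{The receiver $\E_h$: synchronization on every edge}

This receiver keeps a level $\lev$, initially $1$, and a word $W$. Put
\[
\theta_k=kN+h\quad(0\le k\le q),\qquad \theta_k=kN+2h\quad(q<k\le B).
\]
\begin{itemize}
\item It \emph{accepts an edge} at cycle $t$ if $v_t\ne\lev$ and it accepted no edge in the cycles $t-h,\dots,t-1$. It then sets $\lev:=v_t$.
\item After accepting an edge at $t$, it appends $\lev$ to $W$ in each of the cycles $t+\theta_0,\dots,t+\theta_B$ that come strictly before the next accepted edge.
\item The third accepted edge empties $W$ and opens block $0$. An accepted edge \emph{closes} the open block $i$ if $|W|\ge L-1$ and the edge is falling (for $i<l-1$) or rising (for $i=l-1$).
\item When a block is closed with $|W|=L-1$, the bit in position $q+1$ of $W$ is doubled; positions are counted from $1$. In all cases, positions $2,\dots,B+1$ are then output as byte $i$, the word $W$ is emptied, and the next block, if any, is opened.
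\end{itemize}
Besides the vote, this needs a saturating cycle counter, a byte counter, and an $L$-bit shift register with its fill level. For $N=B=8$, the receiver $\E_3$ appends a bit $3$, $11$, $19$, $27$, $35$, $46$, $54$, $62$ and $70$ cycles after an edge. If a block closes with nine bits, it doubles the fifth.

\section{Asynchronous communications}
\label{sec:model}

\subsection{Clocks, metastability and glitches}

The sender has clock edges at times $e_s(c)$ and the receiver at times $e_r(t)$, for $c,t\in\mathbb Z$. The distance between consecutive edges of either clock lies in $[1-\delta,1+\delta]$. It may differ from one cycle to the next, as in the timed automata of~\cite{GEFP10}.

Bit $j$ is put on the bus at sender edge $Nj$. Let $t_s,t_h$ be the setup and hold times, and let $t_{p\min},t_{p\max}$ be the extreme propagation delays. Put
\[
T_j=e_s(Nj)+t_{p\min}-t_h,\qquad w=t_s+t_h+t_{p\max}-t_{p\min}.
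\]
A sample taken in the \emph{aperture} $]T_j,T_j+w]$ may return the old or the new bit. As $w\le1-\delta$, an aperture contains at most one receiver edge. We represent the outcome by a \emph{switching time} $S_j=T_j+\omega_j$, where $\omega_j\in[0,w]$ is arbitrary. Bit $j$ \emph{arrives} at cycle
\[
p_j=\min\{t: e_r(t)>S_j\}.
\]
For $p_j\le t<p_{j+1}$, the sample $x_t\in\{0,1\}$ should equal $f_j$. If it does not, $t$ is a \emph{fault}.

\begin{definition}\textbf{Executions.}\label{def:exec}
An execution for a message is a choice of the two clocks, the numbers $\omega_j$ and the faults, such that
\begin{itemize}
\item[(F1)] any $2m+1$ consecutive cycles contain at most $m$ faults;
\item[(F2)] for every transition $j$, each of the intervals $[p_j-m-g-1,\,p_j-1]$ and $[p_j,\,p_j+m+g]$ contains at most $g$ faults.
\end{itemize}
A receiver is any map from sample sequences $(x_t)$ to messages. It is \emph{correct} if it returns the message sent in every execution.
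\end{definition}

An execution is \emph{uniform} if any $m+g+1$ consecutive cycles contain at most $g$ faults. This condition implies (F2). It also implies (F1), because $g+(m-g)=m$. For $g=0$ it means that there are no faults. For $m=2$ and $g=1$ it is the pattern ``one glitch in four samples'' of~\cite{GEFP10}. Our positive results hold for all executions, and our counterexamples are uniform.

\subsection{Relation to analog registers}
\label{sec:analog}

In~\cite{Schmaltz}, clock periods are constant and there are no glitches, but a sample in an aperture is arbitrary even when $f_j=f_{j-1}$. Such behaviors are executions with $m=2$ and $g=0$, provided that every bit receives at least four samples.

To see this, let $\mu_j$ be the first receiver edge after $T_j$, called the \emph{mark} in~\cite{Schmaltz}. Take $\omega_j=w$ if $j$ is a transition and the sample at $\mu_j$ returns the old bit. Take $\omega_j=0$ otherwise. Then $p_j\in\{\mu_j,\mu_j+1\}$, and faults occur only at cycles $p_j$ where $j$ is not a transition. Since the $p_j$ are at least four cycles apart, (F1) and (F2) hold.

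\subsection{Arrival times and voted bits}

\begin{proposition}\textbf{Arrival Times.}\label{prop:arrival}
In every execution, for all $j$ and all $k\ge1$,
\[
kN-d^-(k)\le p_{j+k}-p_j\le kN+d^+(k).
\]
In particular, $p_{j+1}-p_j\ge m+g+1$.
\end{proposition}
\begin{proof}
The number $n=p_{j+k}-p_j$ counts the receiver edges in $]S_j,S_{j+k}]$. The length $\Delta$ of this interval lies between $kN(1-\delta)-w$ and $kN(1+\delta)+w$. The $n$ edges inside it give $(n-1)(1-\delta)<\Delta$. Together with the two neighboring edges outside, they give $\Delta<(n+1)(1+\delta)$. Hence $\lfloor\Delta/(1+\delta)\rfloor\le n\le\lceil\Delta/(1-\delta)\rceil$. Now substitute the bounds on $\Delta$, and use~\eqref{eq:standing} for the last claim.
\end{proof}

\begin{proposition}\textbf{Correct Voted Bits.}\label{prop:vote}
If $j<j'$ are consecutive transitions, then $v_t=f_j$ for $p_j+g\le t<p_{j'}-g$. Also $v_t=1$ for $t<p_0-g$ and for $t\ge p_{j_l}+g$.
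\end{proposition}
\begin{proof}
If the window $[t-m,t+m]$ lies in $[p_j,p_{j'}-1]$, use (F1). If $t-m<p_j$, the window contains $[p_j,p_j+m+g]$. These cycles lie before $p_{j'}$ by Proposition~\ref{prop:arrival}, and by (F2) at least $m+1$ of their samples equal $f_j$. If $t+m\ge p_{j'}$, argue in the same way with $[p_{j'}-m-g-1,p_{j'}-1]$. The same cases cover the two idle periods.
\end{proof}

Call $Z_j=[p_j-g,p_j+g]$ the \emph{zone} of the transition $j$. Zones are disjoint, since $m+g+1>2g$. By Proposition~\ref{prop:vote}, $v$ changes only inside zones, and at least once in each. It may change several times in one zone.

\section{Main theorem and proof}
\label{sec:proof}

\subsection{Main statement}

\begin{theorem}\textbf{Exact Transmission Correctness.}\label{thm:main}
Assume~\eqref{eq:standing}, and let $1\le h\le N-1$.
\begin{itemize}
\item[(a)] The receiver $\R_h$ is correct if
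\begin{equation}\label{eq:R}
D^+(L)\le h\le N-1-D^-(L).
\end{equation}
It then stores the last bit of byte $i$ within $g$ cycles of $p_{j_i}+BN+h$. If $l\ge2$ and~\eqref{eq:R} fails, then $\R_h$ returns a wrong byte in some uniform execution.
\item[(b)] The receiver $\E_h$ is correct if
\begin{equation}\label{eq:E}
D^+(q)\le h\le N-1-D^-(q+1).
\end{equation}
It then outputs byte $i$ within $g$ cycles of $p_{j_{i+1}}$.
\item[(c)] If $l\ge2$ and $D^+(q)+D^-(q+1)\ge N$, then two different messages have uniform executions with the same sample sequence.
\end{itemize}
Consequently, for $l\ge2$, a correct receiver exists if and only if $D^+(q)+D^-(q+1)<N$.
\end{theorem}

For the last sentence, apply (b) with $h=\max(1,D^+(q))$. If $D^+(q)=0$, then $\delta=w=g=0$ and $h=1$ satisfies~\eqref{eq:E}.

Lemma~\ref{lem:R} gives the positive part of (a). Lemmas~\ref{lem:edges} and~\ref{lem:repair} give (b). Lemma~\ref{lem:distort} constructs the executions from which both negative statements follow.

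\subsection{Lemma 1: Strobing between synchronization edges}

\begin{lemma}\label{lem:R}
Under~\eqref{eq:R}, the receiver $\R_h$ stores every bit correctly. For each $i<l$ there is $\sigma\in Z_{j_i}$ such that bit $j_i+k$ is stored at cycle $\sigma+h+kN$, for $0\le k\le B$.
\end{lemma}
\begin{proof}
Let $j\in\{0,j_0,\dots,j_{l-1}\}$, let $\sigma\in Z_j$, and put $t_k=\sigma+h+kN$. We claim that
\begin{equation}\label{eq:strobes}
t_k\ge p_{j+k}+g\quad(0\le k\le L),\qquad t_k<p_{j+k+1}-g\quad(0\le k<L).
\end{equation}
Indeed, \eqref{eq:R} gives $t_k\ge p_j+kN+d^+(L)+g$ and $t_k\le p_j+(k+1)N-d^-(L)-g-1$, so the claim follows from Proposition~\ref{prop:arrival}. By Proposition~\ref{prop:vote}, $v_{t_k}=f_{j+k}$ for $k<L$.

We show by induction along the list $0,j_0,\dots,j_{l-1}$ that the receiver synchronizes at some $\sigma\in Z_j$, is in state $j$ at $\sigma+1$, and does not synchronize in $]\sigma,t_0]$. For $j=0$, take the first change of $v$. State $0$ allows no further synchronization.

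Assume the claim for $j$, and let $j'=j+K$ be the next index in the list. Thus $K=3$ or $K=L$. The states $j+1,\dots,j'-1$ allow no synchronization. So the strobes at $t_0,\dots,t_{K-1}$ store the correct bits, and the state is $j'$ at $t_{K-1}+1$. By~\eqref{eq:strobes}, the zone $Z_{j'}$ lies in $]t_{K-1},t_K]$, and $v$ does not change after $t_{K-1}$ until that zone begins. The first change in the zone therefore causes a synchronization in state $j'$. If it occurs at $t_K$, it suppresses the strobe.

The next strobe cannot come before $p_{j'}-g+h\ge p_{j'}+g$. Hence every further change in $Z_{j'}$ also causes a synchronization in state $j'$. Let $\sigma'$ be the last one. By~\eqref{eq:strobes} for $j'$, we have $\sigma'+h<p_{j'+1}-g$, so $v$ does not change in $]\sigma',\sigma'+h]$. This proves the claim for $j'$.

For $j=j_{l-1}$, the strobes at $t_0,\dots,t_B$ store the last byte in the same way.
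\end{proof}

\subsection{Lemma 2: Accepting each edge once}

\begin{lemma}\label{lem:edges}
If $2g\le h<N-d^-(1)$, then $\E_h$ accepts exactly one edge in each zone, and no other edge.
\end{lemma}
\begin{proof}
The first accepted edge is the first change of $v$, which lies in $Z_0$. Suppose that an edge is accepted at $t\in Z_j$ and sets $\lev=f_j$. Let $j'$ be the next transition. No edge is accepted in $]t,t+h]$, and $t+h\ge p_j+g$. From $p_j+g$ until $Z_{j'}$ begins, we have $v=\lev$. So no edge is accepted before $Z_{j'}$.

At cycle $p_{j'}+g$ the voted bit is $f_{j'}\ne f_j$, and
\[
p_{j'}+g\ge p_j+g+N-d^-(1)>t+h .
\]
Hence an edge is accepted at this cycle at the latest. It lies in $Z_{j'}$ and sets $\lev=f_{j'}$. After the last zone, $v=\lev=1$ forever.
\end{proof}

\subsection{Lemma 3: Repairing the long run}

We state this lemma with a free parameter $s$, since Section~\ref{sec:values} uses it again.

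\begin{lemma}\label{lem:repair}
Let $s\ge0$ satisfy $d^+(q)+s\le h\le N-1-d^-(q+1)-s$. Suppose that $\E_h$ accepts exactly one edge for each transition, in order. Suppose also that, for every run of $k$ bits in a block, the distance $n$ between its two accepted edges satisfies
\[
n\le kN+d^+(k)+s\quad\text{if }k\le B,\qquad n\ge kN-d^-(k)-s\quad\text{if }k\ge2 .
\]
Then $\E_h$ outputs each byte $i$ correctly, at the edge accepted for $j_{i+1}$.
\end{lemma}
\begin{proof}
A run of $k\le L$ bits contributes $\kappa=\#\{r\in\{0,\dots,B\}:\theta_r<n\}$ copies of its value to $W$. We first show that
\begin{equation}\label{eq:kappa}
\kappa=k\quad\text{if }k\le q+1,\qquad \kappa\in\{k-1,k\}\quad\text{if }k\ge q+2 .
\end{equation}
\emph{Upper bound.} If $k>B$, then $\kappa\le B+1\le k$. If $k\le q$, then $n\le kN+h=\theta_k$. If $q<k\le B$, then $k\le2q$ and subadditivity gives $n\le kN+2h=\theta_k$. In all cases $\kappa\le k$.

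\emph{Lower bound.} If $k=1$, then $n>h=\theta_0$ by the rule for accepting edges. If $2\le k\le q+1$, then $n\ge kN-(N-1-h)>\theta_{k-1}$. In both cases $\kappa\ge k$. If $q+2\le k\le L$, then $k\le2(q+1)$ and subadditivity gives
\[
n\ge kN-2(N-1-h)>(k-2)N+2h\ge\theta_{k-2}.
\]
So $\kappa\ge k-1$, which proves~\eqref{eq:kappa}.

Block $0$ is opened at the edge for $j_0$. Assume that block $i$ is opened at the edge for $j_i$. Transitions alternate in direction. So a transition inside the block that has the same direction as $j_{i+1}$ is preceded by at most $L-2$ bits of the block. At its edge, $|W|\le L-2$ by~\eqref{eq:kappa}, and the block stays open.

Since $L\le2q+2$, the block has at most one run of $q+2$ or more bits. At the edge for $j_{i+1}$, the word $W$ is therefore the block itself, or the block with one bit removed from that run. In both cases the block is closed. The run starts at a position at most $L-(q+2)+1\le q+1$ and ends at a position at least $q+2$. Thus it contains both positions $q+1$ and $q+2$, and removing one of its bits has the same effect as removing position $q+2$. Doubling position $q+1$ undoes this. Byte $i$ is correct, and the next block is opened at the right edge.
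\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Condition~\eqref{eq:E} implies the hypothesis of Lemma~\ref{lem:edges}. The edge accepted for a transition $j$ is then within $g$ cycles of $p_j$. By Proposition~\ref{prop:arrival}, Lemma~\ref{lem:repair} applies with $s=2g$.
\end{proof}

The knowledge of $l$ can be traded for a constant delay. The last edge can be recognized by a timeout, since every run spans at most $LN+D^+(L)$ cycles. Let that edge close the last block. Let a falling edge with $|W|\ge L-1$ close a block, unless it is followed by a one-bit run and then by the last edge. By~\eqref{eq:kappa}, one-bit runs are recognized exactly. The exception covers the only falling edge inside the last block at which $|W|\ge L-1$ is possible, and it never applies to an edge that begins a block.

\subsection{Lemma 4: Worst-case executions}

The next lemma moves one transition relative to the rest of the frame. It shows that the bounds $D^\pm$ can be attained on both sides of this transition simultaneously, and so can all smaller values.

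\begin{lemma}\label{lem:distort}
Let $I<J<K$ be transitions of a frame, such that the two runs meeting at $J$ have at least two bits each. Let $\alpha,\beta\ge0$ be integers, and assume one of the following:
\begin{itemize}
\item[(i)] $\alpha\le D^+(J-I)$, $\beta\le D^-(K-J)$ and $\varsigma=-1$;
\item[(ii)] $\alpha\le D^-(J-I)$, $\beta\le D^+(K-J)$ and $\varsigma=+1$.
\end{itemize}
Then there is a uniform execution with $v=x$ in which $x$ changes exactly at the cycles $Nj+\varsigma\eta_j$, where $j$ ranges over the transitions and
\[
\eta_j=\alpha\ \ (j\le I),\quad 0\le\eta_j\le\alpha\ \ (I<j<J),\quad \eta_J=0,\quad 0\le\eta_j\le\beta\ \ (J<j<K),\quad \eta_j=\beta\ \ (j\ge K).
\]
\end{lemma}
\begin{proof}
Consider case (i). Write $\alpha=\alpha_0+\gamma$ and $\beta=\beta_0+\gamma'$ with integers $0\le\alpha_0\le d^+(J-I)$, $0\le\beta_0\le d^-(K-J)$ and $0\le\gamma,\gamma'\le2g$. Clocks and apertures will produce $\alpha_0$ and $\beta_0$. Faults will produce $\gamma$ and $\gamma'$.

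\emph{Clocks.} For $\lambda\in[0,1]$ put
\[
A^\pm_\lambda(k)=\frac{\lambda(2\delta Nk+w)}{1\mp\lambda\delta}.
\]
This is continuous in $\lambda$ and nondecreasing in $k$. Moreover $A^\pm_0=0$ and $\lceil A^\pm_1(k)\rceil=d^\pm(k)$. So we can choose $\lambda,\lambda'$ with
\[
\lceil A^+_\lambda(J-I)\rceil=\alpha_0,\qquad \lceil A^-_{\lambda'}(K-J)\rceil=\beta_0 .
\]
Take $S_J=0$, and put the receiver edge $NJ-1$ at time $-\varepsilon$, for a small $\varepsilon>0$. The receiver has period $1-\lambda\delta$ before this edge and $1+\lambda'\delta$ after it. The sender period and the numbers $\omega_j$ are as follows.
\[
\begin{array}{c|cccc}
\text{bit }j& j<I& I\le j<J& J\le j<K& j\ge K\\ \hline
\text{sender period}&1-\lambda\delta&1+\lambda\delta&1-\lambda'\delta&1+\lambda'\delta
\end{array}
\qquad
\omega_j=\begin{cases}(1-\lambda)w& j<J,\\ w& j=J,\\ (1-\lambda')w& j>J.\end{cases}
\]
For $1\le k\le J-I$, the interval $]S_{J-k},0]$ has length $kN(1+\lambda\delta)+\lambda w$. This is $kN+A^+_\lambda(k)$ receiver periods. The interval has a receiver edge just before its right end, so for small $\varepsilon$ it contains $kN+\lceil A^+_\lambda(k)\rceil$ edges.

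For $1\le k\le K-J$, the interval $]0,S_{J+k}]$ has length $kN(1-\lambda'\delta)-\lambda'w$. This is $kN-A^-_{\lambda'}(k)$ receiver periods. The last edge before the interval comes just before its left end, so for small $\varepsilon$ it contains $kN-\lceil A^-_{\lambda'}(k)\rceil$ edges.

Before $I$ and from $K$ on, the two clocks have equal periods and $\omega_j$ is constant, so each bit receives exactly $N$ samples. Therefore $Nj-p_j$ equals $\alpha_0$ for $j\le I$, equals $0$ for $j=J$, and equals $\beta_0$ for $j\ge K$. In between it lies in $[0,\alpha_0]$ and $[0,\beta_0]$, respectively. For small $\varepsilon$, no receiver edge coincides with a switching time.

\emph{Faults.} Put $c_J=g$, put $c_j=g-\gamma$ for $j<J$, and put $c_j=g-\gamma'$ for $j>J$. All these numbers lie in $[-g,g]$. At each transition $j$, invert the $c_j$ samples from $p_j$ on if $c_j\ge0$, and the $|c_j|$ samples before $p_j$ otherwise.

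A run whose two ends have the same $c_j$ contains at most $g$ faults among at least $m+g+1$ samples. The two runs at $J$ contain at most $2g$ faults among at least $2(m+g+1)$ samples. So the faults form bursts of length at most $g$, separated by at least $m+1$ correct samples. A window of $m+g+1$ cycles either meets at most one burst or contains such a gap. In both cases it has at most $g$ faults, and the execution is uniform.

The sequence $x$ changes exactly at the cycles $p_j+c_j$. Its constant stretches have length at least $m+1$, so $v=x$. Subtracting $g$ from all receiver cycle numbers gives the stated positions.

Case (ii) is the mirror image in time. Reverse time, exchange $(I,\alpha)$ with $(K,\beta)$, and replace each $\omega_j$ by $w-\omega_j$. The construction used no property of the frame other than the two runs at $J$. The constraints on clocks and faults are symmetric, and no sample is taken exactly at a switching time.
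\end{proof}

\subsection{Necessity}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Choose integers $0\le\alpha\le D^+(q)$ and $0\le\beta\le D^-(q+1)$ with $\alpha+\beta=N$. Take two messages that differ only in the first byte, and whose first blocks are
\[
0^q1^{L-q}\qquad\text{and}\qquad0^{q+1}1^{L-q-1}.
\]
This is possible because $l\ge2$. By~\eqref{eq:q}, these four runs have at least two bits each, and $L-q\ge q+1$. Let $I=3$ and $K=j_1$. The two frames have the same transitions $j\le I$ and $j\ge K$.

For the first message, apply Lemma~\ref{lem:distort}(i) with $J=3+q$ and the pair $(\alpha,\beta)$. The samples change at the cycles
\[
Nj-\alpha\ \ (j\le I),\qquad N(3+q),\qquad Nj-\beta\ \ (j\ge K).
\]
For the second, apply Lemma~\ref{lem:distort}(ii) with $J=4+q$ and the pair $(\beta,\alpha)$. The samples change at the cycles
\[
Nj+\beta\ \ (j\le I),\qquad N(4+q),\qquad Nj+\alpha\ \ (j\ge K).
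\]
Subtract $N$ from the receiver cycle numbers in the second execution. Since $\alpha+\beta=N$, the two lists now coincide. Both sample sequences start at $1$, so they are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Lemma~\ref{lem:R} gives the positive part. For the converse, let $l\ge2$ and let every byte be $01^{B-1}$. The first transitions are $0,1,3,5,j_1,j_1+2$. We use Lemma~\ref{lem:distort} with $I=1$, $J=3$, $K=j_1$ and $\alpha=0$.

The first changes of $v$ are at $0$, $N$ and $3N$. The receiver synchronizes at $0$, enters state $3$ at $2N+h+1\le3N$, and synchronizes at $3N$. From now on, count cycles from $3N$. As long as the receiver does not synchronize again, it stores bit $3+k$ at cycle $kN+h$. Before the second byte is stored, it can synchronize only in the two intervals
\[
]0,h]\qquad\text{and}\qquad](L-1)N+h,\;LN+h].
\]

Suppose that $D^+(L)>h$. Use case (ii) with $\beta=h+1$. The next three changes of $v$ are one in $[2N,2N+h+1]$, one at $LN+h+1$, and one at $(L+2)N+h+1$. Since $L\ge5$, none lies in the two intervals. So the strobe at $(L+2)N+h$ stores $0$ for the data bit $f_{j_1+2}=1$.

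Suppose that $D^-(L)\ge N-h$. Use case (i) with $\beta=N-h$. The next three changes are one in $[N+h,2N]$, one at $(L-1)N+h$, and one at $(L+1)N+h$. Again none lies in the two intervals. So the strobe at $(L+1)N+h$ stores $1$ for the data bit $f_{j_1+1}=0$.
\end{proof}

\section{The FlexRay values}
\label{sec:values}

In this section $N=B=8$ and $m=2$, so $L=10$ and $q=4$. For integers $0\le i<16k$, definition~\eqref{eq:d} gives
\begin{equation}\label{eq:solve}
d^\pm(k)\le i\iff\delta\le\frac{i-w}{16k\pm i}.
\end{equation}

\subsection{Exact tolerances}

\begin{corollary}\textbf{Clock Tolerance.}\label{cor:values}
Let $l\ge2$, $g\in\{0,1\}$ and $0\le w\le1-\delta$. Put $u=3-2g-w$.
\begin{itemize}
\item[(a)] $\R_3$ is correct if and only if $\delta\le u/(163-2g)$.
\item[(b)] $\R_4$ is correct if and only if $\delta\le u/(157+2g)$, and no $\R_h$ tolerates more.
\item[(c)] $\E_3$ is correct if $\delta\le u/(67-2g)$. For larger $\delta$, no receiver is correct.
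\end{itemize}
The same thresholds hold if only uniform executions are considered.
\end{corollary}
\begin{proof}
Increasing $\delta$ only adds executions, and all the thresholds are below $3/11$. So we may assume $\delta\le3/11$, and then~\eqref{eq:standing} holds. We use~\eqref{eq:solve}, $d^-\le d^+$ and $0\le u\le3$.

For $h=3$, condition~\eqref{eq:R} reduces to $d^+(10)\le3-2g$, which gives (a).

For $h=4$, it reads $\delta\le(u+1)/(164-2g)$ and $\delta\le u/(157+2g)$. The second inequality implies the first. For any $h$, one of $h$ and $7-h$ is at most $3$, so~\eqref{eq:R} forces $d^-(10)\le3-2g$. This gives (b).

For $h=3$, condition~\eqref{eq:E} reads $\delta\le u/(67-2g)$ and $\delta\le(u+1)/(76+2g)$. The first inequality implies the second. Conversely, if $D^+(4)+D^-(5)\le7$, one of the two terms is at most $3$. Then $\delta\le u/(67-2g)$ or $\delta\le u/(77+2g)$, and the former holds in either case. This gives (c).
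\end{proof}

The timing used in~\cite{GEFP10}, in units of $10^{-4}$ periods, is $t_s=368$, $t_h=1160$, $t_{p\min}=12$ and $t_{p\max}=1160$. Thus $w=0.2676$. Part (b) then gives $1.74\%$ for $g=0$ and $0.46\%$ for $g=1$, in agreement with the values found there by model checking. Part (c) gives the first two rows of Table~\ref{tab:values}.

\subsection{Schmaltz's theorem}

Let $g=0$ and $\delta\le(3-w)/163$. By Section~\ref{sec:analog}, Lemma~\ref{lem:R} applies to the analog registers of~\cite{Schmaltz}. Let $\nu$ and $\mu$ be the marks of the two bits preceding byte $i$. Marks are the arrival times for $w=0$, so $\mu-\nu\in\{7,8,9\}$ by Proposition~\ref{prop:arrival}.

The receiver $\R_3$ strobes the last bit of the byte at $p_{j_i}+67$, where $p_{j_i}\in\{\mu,\mu+1\}$. Add four cycles for the pipeline and one for the register update. The byte is then available at $\mu+72$ or $\mu+73$, that is, 79 to 82 cycles after $\nu$. These are the cases in Theorem~1 of~\cite{Schmaltz}. They now hold up to $(3-w)/163$, which is $1.67\%$ for the timing above, instead of up to $1/161$. They also hold when the periods vary.

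If $\delta\le1/161$, then $d^\pm(10)\le2$, so $\R_h$ is correct for all $h\in\{2,3,4,5\}$. This includes the strobe point of~\cite{Beyer}, which Statement~2 of~\cite{Schmaltz} rejects. That statement comes from an estimate that uses only seven of the eight copies of a bit. In our model it marks the limit of the estimate, and the receiver itself still works.

\subsection{Rare glitches at arbitrary positions}

Two adjacent faults at a transition violate (F2) for $g=1$. The receiver $\E_3$ tolerates them as well, if they are rare. This gives the last two rows of Table~\ref{tab:values}.

\begin{proposition}\textbf{Rare Glitches.}\label{prop:rare}
Let $s\in\{1,2\}$. Replace (F1) and (F2) by the condition that any 88 consecutive cycles contain at most $s$ faults. If $0\le w\le 1-\delta$ and $\delta\le(3-s-w)/(67-s)$, then $\E_3$ is correct.
\end{proposition}
\begin{proof}
By~\eqref{eq:solve}, $d^+(4)+s\le3$ and $d^-(5)+s\le4$. Also $\delta\le1/33$, so $d^-(1)\le2$. The displayed bounds of Proposition~\ref{prop:arrival} do not depend on the faults, so every bit receives at least six samples.

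For a transition $j$, let $a_j$ and $b_j$ be the numbers of faults in $[p_j-4,p_j-1]$ and $[p_j,p_j+3]$. Then $a_j+b_j\le2$. For consecutive transitions $j<j'$, we claim that $v_t=f_j$ for $p_j+b_j\le t<p_{j'}-a_{j'}$. If the window $[t-2,t+2]$ lies in the run, it contains at most two faults. If $t-2<p_j$, it contains $[p_j,t+2]\subseteq[p_j,p_j+3]$, which has at least $3+b_j$ cycles and at most $b_j$ faults. The other end and the idle periods are treated in the same way.

The proof of Lemma~\ref{lem:edges} now applies to the zones $[p_j-a_j,p_j+b_j]$. Indeed, a cycle $t$ in such a zone satisfies $p_j+b_j\le t+3\le p_j+5<p_{j'}$. So exactly one edge is accepted in each zone.

Consider a run of $k$ bits from $j$ to $j'$, and put $\Delta=p_{j'}-p_j$. The distance $n$ between its accepted edges satisfies
\[
\Delta-b_j-a_{j'}\le n\le\Delta+a_j+b_{j'} .
\]
If $k\le8$, then $\Delta\le64+2d^+(4)\le68$. The faults counted by $a_j$ and $b_{j'}$ then lie within 88 cycles, so $n\le\Delta+s$. If $k\ge2$, then $\Delta\ge12$, and $b_j$ and $a_{j'}$ count different faults. Hence $n\ge\Delta-s$ if $\Delta\le88$, and $n\ge85>8k$ otherwise. Proposition~\ref{prop:arrival} now gives the hypotheses of Lemma~\ref{lem:repair}.
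\end{proof}

\section{Related work}
\label{sec:related}

Moore~\cite{Moore} began the mechanical verification of physical layer protocols with the biphase mark protocol. Vaandrager and de Groot~\cite{VdG} derived constraints on the parameters of that protocol. Brown and Pike~\cite{BP} gave parameterized proofs for it and for 8N1. Each of these analyses concerns a given decoder.

The frames and the receiver $\R_h$ come from the FlexRay standard~\cite{FlexRay}, in the simplified form of Beyer et al.~\cite{Beyer} and Schmaltz~\cite{Schmaltz}. Our treatment of apertures is based on Schmaltz's marks and metastability factor. Lemma~\ref{lem:R} follows the plan of these works, which is to keep every strobe among the stable copies of its bit. M\"uller~\cite{Mueller} extended the gate-level verification to a complete bus with several interfaces. Unlike~\cite{Schmaltz,Mueller}, we do not give a machine-checked proof.

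The closest quantitative results are those of Gerke et al.~\cite{GEFP10,GEFP12,Gerke}, from whom we take the glitch patterns and the register timing. Their timed automata follow the standard more closely than our frames do, so Table~\ref{tab:values} compares two models with the same timing parameters. The agreement of Corollary~\ref{cor:values}(b) with their values indicates that the differences do not affect these thresholds. Our improvement over their values comes from changing the receiver.

Resynchronizing on data edges is a familiar technique, used for instance in CAN~\cite{CAN}. Proving impossibility by two confusable inputs is the basic method of zero-error information theory~\cite{Shannon}. Yeung, Cai, Ho and Wagner~\cite{YCHW} and Shaviv, \"Ozg\"ur and Arbabian~\cite{SOA} study zero-error communication when clock errors stretch run lengths. They design codes and compute capacities, whereas here the code is fixed and the samples are discrete. We have not found the repair of the long run, or the threshold that results from it, in earlier work.

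\section{Conclusion and future work}
\label{sec:conclusion}

Under assumptions~\eqref{eq:standing}, and for messages of at least two bytes, we have characterized when the usual receiver is correct and when any receiver can be. The first condition depends on the drift over a block, and the second on the drift over about half a block. For FlexRay, the single receiver $\E_3$ is optimal both without glitches and with one glitch in four samples. It needs no change to the sender. It does depart from the strobing rules of the standard, and it delivers a byte later: nominally 80 cycles after the block begins, against 67 for $\R_3$.

Three questions remain. Our lower bounds let the clock periods change during a frame. If the periods are constant, as in the formal model of~\cite{Schmaltz}, the positive results still hold, but a receiver that estimates the frequency ratio may tolerate more. We also do not know the optimal tolerance for the rare glitches of Proposition~\ref{prop:rare}. Finally, it would be useful to verify a gate-level implementation of $\E_3$ by the method of~\cite{Schmaltz}.

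\end{document}
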